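# A sharp global rate for the projection and contraction method on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study He's projection and contraction method, without any modification, for solvable monotone linear variational inequalities on a polyhedron. The known analysis gives relative accuracy $\varepsilon$ in $O(\eta^{-2}\log(1/\varepsilon))$ iterations, where $\eta$ is the error bound constant. We prove that $O(\eta^{-1}+\log(1/\varepsilon))$ iterations suffice. The implied constant is polynomial in the size and the circuit imbalance of the matrices of the problem, and is independent of the other data. For fixed matrices, the order $\eta^{-1}$ is attained on every instance from a suitable starting point. We also bound the sum of the residuals, and $k$ times the $k$th residual, by such a constant times the initial distance to the solution set. In dimension at least three, polyhedra are the only closed convex sets with interior points on which such uniform bounds hold for every monotone matrix.

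*Keywords:* Linear variational inequality; Linear complementarity problem; Projection; Linear convergence

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $x^{\mathrm T}Mx\ge0$ for all $x$. Symmetry is not required. This paper concerns the problem

$$\text{(LVI)}\qquad u\in\Omega,\qquad (v-u)^{\mathrm T}(Mu+q)\ge0\quad\text{for all }v\in\Omega. \tag{1}$$

Its solution set $\Omega^*$ consists of the zeros of the residual

$$e(u):=u-P_\Omega[u-(Mu+q)],$$

where $P_\Omega$ is the Euclidean projection. We always assume $\emptyset\ne\Omega^*\neq\mathbb R^n$, write $\operatorname{dist}(u)$ for the distance from $u$ to $\Omega^*$, and put

$$\eta=\eta(D):=\inf\{\|e(u)\|/\operatorname{dist}(u)\mid 0<\operatorname{dist}(u)\le D\}. \tag{2}$$

He [6] introduced a parameter-free method for (1) and proved that it converges globally linearly when $\Omega$ is the nonnegative orthant. Solodov and Tseng [15] obtained linear convergence on all polyhedra from the error bound of Robinson [12] and Luo and Tseng [11]; see also Xiu [17]. If $\operatorname{dist}(u^0)\le D$, these arguments reduce the distance by a factor $\varepsilon$ in $O(\eta^{-2}\log(1/\varepsilon))$ iterations. Even for fixed $M$ and $\Omega$, the number $\eta$ can be arbitrarily small: for $\Omega=\mathbb R_+$, $M=0$ and $0<q<D$ it equals $q/D$. Without an error bound, the known residual estimates are of order $k^{-1/2}$; see Chen, Fu, He and Yuan [2].

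More is known for other first-order methods in linear programming. Restarted methods need $O(\eta^{-1}\log(1/\varepsilon))$ iterations, with the corresponding error bound constant [1, 7, 10]. Lu and Yang proved two-stage bounds in terms of a measure of near-degeneracy. The first stage is quadratic in the reciprocal of this measure for the plain primal-dual method [9], and of the square root of that order for a restarted Halpern method [10]. The more elaborate algorithm of Cole, Hertrich, Tao and Végh [3] depends polynomially on the circuit imbalance and only logarithmically on the other data of a linear program.

Our aim is to determine how the original method of [6] depends on $\eta$. For $\Omega=\{u\mid Au\ge b\}$ we prove the following, with constants that depend only on $M$ and $A$.

- Relative accuracy $\varepsilon$ is reached in $O(\eta^{-1}+\log(1/\varepsilon))$ iterations (Theorem 1). Thus $\eta^{-1}$ is not squared and does not multiply the logarithm.
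- On every instance, the worst-case number of iterations needed to halve the distance has exact order $\eta^{-1}$ (Theorem 2).
- Both $\sum_k\|e(u^k)\|$ and $\sup_k(k+1)\|e(u^k)\|$ are $O(\operatorname{dist}(u^0))$ (Theorem 3).

For $n\ge3$, the last two estimates fail, for a suitable $M$, on every nonpolyhedral closed convex set with interior points (Theorem 4).

The main observation is that the search direction, although not a gradient, is an approximate subgradient of one function on the whole set where it has norm at most $t$. The error is $O(t^2)$, however large this set is. Our proof of this fact uses a proximity argument in the tradition of Tardos [16]. We then adapt the energy estimate for proximal steps on convex functions (cf. Güler [5]). The idea of comparing two discretizations of a monotone flow comes from semigroup theory (cf. Kobayashi [8]).

## 2. The method

Put $d(u):=(I+M^{\mathrm T})e(u)$, and abbreviate $e^k=e(u^k)$ and $d^k=d(u^k)$.

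**PC Algorithm** (He [6]). Choose $u^0\in\mathbb R^n$ and compute

$$u^{k+1}=u^k-\rho_kd^k,\qquad \rho_k=\|e^k\|^2/\|d^k\|^2. \tag{3}$$

If $e^k=0$, we take $\rho_k=1$, so that the sequence stays at $u^k$.

Let $L:=\|I+M\|\ge1$. The monotonicity of $M$ gives

$$\|h\|\le\|(I+M^{\mathrm T})h\|\le L\|h\|,\qquad \|(I-M)h\|\le L\|h\|,$$

and so $L^{-2}\le\rho_k\le1$. By [6, Theorems 2 and 3], the sequence converges to a solution $u^\infty$, and

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\rho_k\|e^k\|^2\quad\text{for all }u^*\in\Omega^*. \tag{4}$$

Hence $\operatorname{dist}(u^k)$ is nonincreasing and $\|u^k-u^\infty\|\le2\operatorname{dist}(u^k)$. The iteration has no memory, so every estimate below may be started at any index.

For $\Omega=\{u\mid Au\ge b\}$, with $A\in\mathbb R^{m\times n}$ and $m\ge1$, our bounds involve the subspace

$$W:=\{(x,s,\lambda,f)\mid s=Ax,\ f=Mx-A^{\mathrm T}\lambda\}\subset\mathbb R^{2n+2m}.$$

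Write $\zeta\sqsubseteq\xi$ if each coordinate of $\zeta$ lies between $0$ and the same coordinate of $\xi$. Let $H\ge1$ be a number with the following property.

**(H)** *For every $\xi\in W$ and every set $S$ of coordinates, there is a $\zeta\in W$ with $\zeta\sqsubseteq\xi$, $\zeta_S=\xi_S$ and $\|\zeta\|\le H\|\xi_S\|$.*

The existence of $H$ is standard (cf. [4]). A nonzero vector of $W$ with minimal support is called elementary. The *circuit imbalance* $\kappa$ is the largest absolute ratio of two nonzero entries of an elementary vector. Every $\xi\in W$ is a sum of elementary vectors $g\sqsubseteq\xi$ [13]. The sum $\zeta$ of those whose support meets $S$ satisfies $\|\zeta\|_\infty\le\kappa\|\xi_S\|_1$. So we may take $H=2(m+n)\kappa$.

Applying (H) to $(x,Ax,0,Mx)$, with $S$ the $x$- and $\lambda$-coordinates, gives $\|A\|\le H$ and $L\le2H$. The constants

$$K:=6(m+1)H^3L^2,\qquad J:=m\lceil\log_2(30H^2L^2\sqrt m)\rceil,$$

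$$N_1:=64H^2L^4,\qquad N_2:=(1152L^4)^3K^2$$

are therefore bounded by polynomials in $m$ and $H$. They do not depend on $q$, $b$ or $u^0$, and the algorithm does not use them.

## 3. Convergence

The first two lemmas hold for every closed convex $\Omega$. The first is the known two-point form of [6, Theorem 1].

**Lemma 1.** *For all $u,v\in\mathbb R^n$,*

$$(u-v)^{\mathrm T}(d(u)-d(v))\ge\|e(u)-e(v)\|^2.$$

*In particular, $e$ is $L$-Lipschitz and $\eta\le L$.*

**Proof.** Let $x=u-v$ and $h=e(u)-e(v)$. The projection is firmly nonexpansive, which means $(x-h)^{\mathrm T}(h-Mx)\ge0$. Thus $x^{\mathrm T}(I+M^{\mathrm T})h\ge\|h\|^2+x^{\mathrm T}Mx\ge\|h\|^2$. □

To deal with the adaptive steps, we compare $\{u^k\}$ with an implicit iteration that uses the same numbers $\rho_k$. Given $y^0$, define the *companion sequence* by

$$y^{k+1}=y^k-\rho_kg^{k+1},\qquad g^k:=d(y^k).$$

It exists because $I+\rho_kd$ is continuous and strongly monotone, hence bijective. Lemma 1 gives $(g^{k+1})^{\mathrm T}(g^k-g^{k+1})\ge0$, that is,

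$$\|g^{k+1}\|^2+\|g^{k+1}-g^k\|^2\le\|g^k\|^2. \tag{5}$$

Put

$$T_N:=\sum_{k<N}\rho_k\in[N/L^2,N],\qquad E_N:=\sum_{k<N}\rho_k\|g^{k+1}\|^2.$$

**Lemma 2.** *For every $y^0$ and every $N\ge1$,*

$$\|u^N-y^N\|^2+\tfrac12\sum_{k<N}\rho_k\|e^k\|^2\le\|u^0-y^0\|^2+6E_N.$$

**Proof.** Write $z=u^k-y^k$, $g=g^{k+1}$ and $\rho=\rho_k$, so that $u^k-y^{k+1}=z+\rho g$. By Lemma 1 and (3),

$$\begin{aligned}
\|u^{k+1}-y^{k+1}\|^2&=\|z\|^2-2\rho(z+\rho g)^{\mathrm T}(d^k-g)+\rho^2(\|d^k\|^2-\|g\|^2)\\
&\le\|z\|^2+\rho\big(\|e^k\|^2-2\|e^k-e(y^{k+1})\|^2\big).
\end{aligned}$$

Let $a=\|e^k\|$ and $c=\|e(y^{k+1})\|\le\|g\|$. The last bracket is at most

$$a^2-2(a-c)^2=-\tfrac12a^2+6c^2-\tfrac12(a-4c)^2.$$

Summing over $k$ proves the lemma. □

Taking $y^0=v$ and using (5), we obtain

$$\sum_{k<N}\rho_k\|e^k\|^2\le2\|u^0-v\|^2+12T_N\|d(v)\|^2\quad\text{for all }v. \tag{6}$$

Since $\|u^{k+1}-u^k\|^2=\rho_k\|e^k\|^2$, the choice $v=u^0$ and the Cauchy–Schwarz inequality give

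$$\sum_{k<N}\|e^k\|^2\le12L^4N\|e^0\|^2,\qquad \|u^N-u^0\|\le\sqrt{12}\,LN\|e^0\|. \tag{7}$$

*For the rest of this section, $\Omega=\{u\mid Au\ge b\}$.*

For each $u$, let $x(u):=u-e(u)$ and $s(u):=Ax(u)-b$. Fix a multiplier $\lambda(u)$ for the projection that defines $x(u)$. Then

$$s(u)\ge0,\quad\lambda(u)\ge0,\quad s(u)^{\mathrm T}\lambda(u)=0,\quad A^{\mathrm T}\lambda(u)=Mu+q-e(u).$$

Set

$$f(u):=Mx(u)+q-A^{\mathrm T}\lambda(u)=(I-M)e(u),\qquad \xi(u):=(x(u),s(u),\lambda(u),f(u)).$$

All differences $\xi(u)-\xi(v)$ belong to $W$. We fix one solution $u^*$ and write $\xi(u^*)=(u^*,s^*,\lambda^*,0)$.

**Lemma 3.** *Let $\Delta=\xi(u)-\xi(v)$. There is a $\xi'=(x',s',\lambda',0)\in W$ such that*

$$\xi'\sqsubseteq\Delta,\qquad\|\Delta-\xi'\|\le HL\|e(u)-e(v)\|,\qquad s_i'\lambda_i'=0\ \text{ for all }i.$$

**Proof.** Apply (H) to $\Delta$, with $S$ the $f$-coordinates, and let $\xi'=\Delta-\zeta$. This gives the first two properties. Complementarity implies

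$$(s_i(u)-s_i(v))(\lambda_i(u)-\lambda_i(v))\le0,$$

and hence $s_i'\lambda_i'\le0$. On the other hand, $\sum_is_i'\lambda_i'=x'^{\mathrm T}A^{\mathrm T}\lambda'=x'^{\mathrm T}Mx'\ge0$. So every term vanishes. □

The next lemma is the main step. Let $U_t:=\{u\mid\|d(u)\|\le t\}$.

**Lemma 4.** *For every $t>0$ there is a function $\varphi:U_t\to\mathbb R$ such that*

$$d(u)^{\mathrm T}(v-u)\le\varphi(v)-\varphi(u)+Kt^2\quad\text{for all }u,v\in U_t. \tag{8}$$

**Proof.** Let $\tau=2HLt$. Suppose that $s_i(u)>\tau$ and $\lambda_i(v)>\tau$ for some $u,v\in U_t$. Then $\lambda_i(u)=s_i(v)=0$. Thus both the $s_i$- and the $\lambda_i$-coordinate of $\xi(u)-\xi(v)$ exceed $\tau$ in absolute value, contrary to Lemma 3.

Hence, for each $i$, one of the two coordinates $s_i,\lambda_i$ is at most $\tau$ on all of $U_t$. Call this coordinate $\sigma_i$ and the other one $l_i$. We use the same names for the coordinates of vectors in $W$. With $\sigma^*=\sigma(u^*)$, define

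$$\varphi(u):=\sigma^{*\mathrm T}l(u).$$

Let $u,v\in U_t$. Apply (H) to $\Delta=\xi(v)-\xi(u)$, with $S$ the $\sigma$- and $f$-coordinates. Since $\|\Delta_S\|\le\sqrt{m+1}\,\tau$, we obtain $\xi'=(x',s',\lambda',0)\in W$ with

$$\sigma'=0,\qquad\|\Delta-\xi'\|\le R:=H\sqrt{m+1}\,\tau.$$

Now $x'^{\mathrm T}Mx'=s'^{\mathrm T}\lambda'=0$. As $M+M^{\mathrm T}$ is positive semidefinite, it follows that

$$M^{\mathrm T}x'=-Mx'=-A^{\mathrm T}\lambda'.$$

The first equality gives $d(u)^{\mathrm T}x'=f(u)^{\mathrm T}x'$. Since $f(u)=M(x(u)-u^*)-A^{\mathrm T}(\lambda(u)-\lambda^*)$, we get

$$\begin{aligned}
d(u)^{\mathrm T}x'&=-(s(u)-s^*)^{\mathrm T}\lambda'-(\lambda(u)-\lambda^*)^{\mathrm T}s'\\
&=(\sigma^*-\sigma(u))^{\mathrm T}l'\\
&\le(\sigma^*-\sigma(u))^{\mathrm T}(l(v)-l(u))+\sqrt m\,\tau R\\
&\le\varphi(v)-\varphi(u)+\sqrt m\,\tau R.
\end{aligned}$$

The last step uses $\sigma(u)^{\mathrm T}l(u)=0$ and $\sigma(u)^{\mathrm T}l(v)\ge0$.

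Finally, $\|v-u-x'\|\le R+2t\le2R$, so $d(u)^{\mathrm T}(v-u-x')\le\tau R$. The total error is at most

$$(\sqrt m+1)\tau R\le\sqrt2\,(m+1)H\tau^2\le Kt^2.\qquad\square$$

**Lemma 5.** *Let $y^0,v\in U_t$ and $N\ge K$. Then the companion sequence satisfies*

$$\|g^N\|^2\le\frac{E_N}{T_N}\le\|d(v)\|^2+\frac{4L^2t\|y^0-v\|}{N}+12L^2t^2\Big(\frac{K^2}{N}\Big)^{1/3}.$$

**Proof.** By (5), all $y^k$ lie in $U_t$ and the first inequality holds. Let $p=\lceil(KN)^{1/3}\rceil$. Split $\{1,\dots,N\}$ into $\lceil N/p\rceil$ blocks $\{i+1,\dots,j\}$ of length at most $p$.

For one block, put $G=\|g^i\|^2-\|g^j\|^2$. For $k$ in this block, (5) and the Cauchy–Schwarz inequality give $\|g^k-g^j\|^2\le(p-1)G$. Therefore

$$\|g^k\|^2-(g^j)^{\mathrm T}g^k=\tfrac12\big(\|g^k\|^2-\|g^j\|^2+\|g^k-g^j\|^2\big)\le\tfrac12pG.$$

Multiply by $\rho_{k-1}\le1$, sum over the block, and use (8):

$$\sum_{k=i+1}^j\rho_{k-1}\|g^k\|^2\le(g^j)^{\mathrm T}(y^i-y^j)+\tfrac12p^2G\le\varphi(y^i)-\varphi(y^j)+Kt^2+\tfrac12p^2G.$$

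The numbers $G$ of all blocks add up to at most $t^2$, so

$$E_N\le\varphi(y^0)-\varphi(y^N)+(N/p+1)Kt^2+\tfrac12p^2t^2.$$

Two more applications of (8), together with $\|y^N-y^0\|\le\sqrt{T_NE_N}$, give

$$\begin{aligned}
\varphi(y^0)-\varphi(y^N)&\le(g^0)^{\mathrm T}(y^0-v)+d(v)^{\mathrm T}(v-y^N)+2Kt^2\\
&\le2t\|y^0-v\|+\tfrac12T_N\|d(v)\|^2+\tfrac12E_N+2Kt^2.
\end{aligned}$$

Consequently,

$$E_N\le T_N\|d(v)\|^2+4t\|y^0-v\|+(2KN/p+6K+p^2)t^2.$$

The last bracket is at most $12(KN)^{2/3}$. Division by $T_N\ge N/L^2$ completes the proof. □

We next locate the sizes of the residual at which progress can be slow. Put $\pi_i:=s_i^*+\lambda_i^*$ for $i=1,\dots,m$.

**Lemma 6.** *Let $\|e(u)\|\le\omega$ and $\beta\ge0$, and suppose that no $\pi_i$ lies in $(\beta,HL\omega]$. Then there is a point $v$ with*

$$\|u-v\|\le2HL\omega,\qquad\|e(v)\|\le3H\sqrt m\,\beta.$$

**Proof.** Take $\xi'$ from Lemma 3 for the pair $u,u^*$, and set

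$$v=u^*+x',\qquad s=s^*+s',\qquad\lambda=\lambda^*+\lambda'.$$

Then $\|u-v\|\le\omega+HL\omega$, $s=Av-b$ and $Mv+q=A^{\mathrm T}\lambda$. Moreover $s,\lambda\ge0$, because $\xi'\sqsubseteq\xi(u)-\xi(u^*)$.

Let $r=\min(s,\lambda)$, taken componentwise. We claim that $r_i\le\beta$. Suppose that $r_i>0$ and $\lambda_i^*=0$; the case $s_i^*=0$ is symmetric. Then $\lambda_i'>0$. This forces $s_i'=0$ and $\lambda_i(u)>0$, and thus $s_i(u)=0$. So

$$s_i=\pi_i=|s_i(u)-s_i^*-s_i'|\le HL\omega.$$

The hypothesis now gives $s_i\le\beta$, as claimed.

It remains to bound $h=e(v)$. We have $h=A^{\mathrm T}(\lambda-\lambda(v))$ and $Ah=s-s(v)$. Put

$$\mu=\lambda-r-\lambda(v),\qquad h'=A^{\mathrm T}\mu=h-A^{\mathrm T}r.$$

Both $(s-r,\lambda-r)$ and $(s(v),\lambda(v))$ are nonnegative complementary pairs. Hence $\mu_i(Ah-r)_i\le0$ for all $i$.

Apply (H) to $(0,0,\mu,-h')$, with $S$ the $x$- and $f$-coordinates. We obtain $\mu'\sqsubseteq\mu$ with $A^{\mathrm T}\mu'=h'$ and $\|\mu'\|\le H\|h'\|$. Then

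$$\|h'\|^2=\mu'^{\mathrm T}Ah-h'^{\mathrm T}A^{\mathrm T}r\le\mu'^{\mathrm T}r+H\|h'\|\|r\|\le2H\|h'\|\|r\|.$$

Thus $\|h\|\le3H\|r\|\le3H\sqrt m\,\beta$. □

Let $\delta$ be the smallest positive $\pi_i$, with $\delta=\infty$ if there is none. The case $\beta=0$ is an explicit form of the classical local error bound [11, 12]: if $\|e(u)\|<\delta/(HL)$, then $\operatorname{dist}(u)\le2HL\|e(u)\|$. In particular,

$$1/\eta(D)\le HL\max\{2,D/\delta\}<\infty. \tag{9}$$

Call a level $\omega>0$ *regular* if no $\pi_i$ lies in the interval $\big(\omega/(30HL\sqrt m),\,HL\omega\big]$.

**Lemma 7.** *Let $\|e^0\|\le\omega$. Then $\|e^k\|\le\omega/2$ for some*

$$k\le N_2+384L^3\operatorname{dist}(u^0)/\omega.$$

*If $\omega$ is regular, this happens for some $k\le N_1$.*

**Proof.** Use Lemmas 2 and 5 with $y^0=u^0$, $t=L\omega$, and $v$ a solution nearest to $u^0$. For $N\ge K$ they give

$$\min_{k<N}\|e^k\|^2\le\frac{12E_N}{T_N}\le\frac{48L^3\omega\operatorname{dist}(u^0)}N+144L^4\omega^2\Big(\frac{K^2}N\Big)^{1/3}.$$

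For $N=\lceil N_2+384L^3\operatorname{dist}(u^0)/\omega\rceil$, each term on the right is at most $\omega^2/8$.

If $\omega$ is regular, Lemma 6 provides a point $v$ with $\|u^0-v\|\le2HL\omega$ and $\|d(v)\|\le\omega/10$. For $N=\lceil N_1\rceil$, inequality (6) gives

$$\min_{k<N}\|e^k\|^2\le\frac{8H^2L^4\omega^2}N+\frac{12\omega^2}{100}\le\frac{\omega^2}4.\qquad\square$$

**Theorem 1.** *Let $\Omega=\{u\mid Au\ge b\}$, $\operatorname{dist}(u^0)\le D$, $\eta=\eta(D)$ and $0<\varepsilon<1$. Then the PC Algorithm satisfies $\operatorname{dist}(u^k)\le\varepsilon\operatorname{dist}(u^0)$ for all*

$$k\ \ge\ J\Big(\frac{384L^3}{\eta}+N_2\Big)+N_1\log_2\frac{2L}{\eta\varepsilon}.$$

**Proof.** Let $D_0=\operatorname{dist}(u^0)$, which we may assume positive, and let $\omega_j=2^{-j}LD_0$. Denote by $k_j$ the first index with $\|e^{k_j}\|\le\omega_j$. Lemma 1 gives $k_0=0$, and Lemma 7 gives

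$$k_{j+1}-k_j\le\begin{cases}N_1&\text{if }\omega_j\text{ is regular},\\ N_2+384L^3\operatorname{dist}(u^{k_j})/\omega_j&\text{otherwise.}\end{cases} \tag{10}$$

If $\omega_j$ is not regular, then it lies in one of the intervals

$$\big[\pi_i/(HL),\ 30HL\sqrt m\,\pi_i\big),\qquad i=1,\dots,m.$$

Each of these contains at most $\lceil\log_2(30H^2L^2\sqrt m)\rceil$ of the levels. So the second case of (10) occurs at most $J$ times.

By (2) and (4), $\operatorname{dist}(u^{k_j})\le\omega_j/\eta$. Therefore

$$k_j\le jN_1+J(N_2+384L^3/\eta).$$

For $j=\lceil\log_2(L/(\eta\varepsilon))\rceil$ we have $\omega_j/\eta\le\varepsilon D_0$, and the distance does not increase after $k_j$. □

Since $\eta\le L$, the bound is $O(\eta^{-1}+\log(1/\varepsilon))$, with a constant polynomial in $m$ and $H$. To see that the order $\eta^{-1}$ is exact, let $\nu(D)$ be the smallest $k$ such that $\operatorname{dist}(u^k)\le\frac12\operatorname{dist}(u^0)$ for every $u^0$ with $\operatorname{dist}(u^0)\le D$.

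**Theorem 2.** *Let $\Omega=\{u\mid Au\ge b\}$, $D>0$ and $\eta=\eta(D)$. Then*

$$\frac1{7L\eta}\le\nu(D)\le\frac{1536L^3}\eta+N_1\log_2\frac{4L}\eta+JN_2.$$

**Proof.** In the preceding proof take $j=\lceil\log_2(2L/\eta)\rceil$. The upper bound follows from (10) and

$$\sum_{i<j}\frac{384L^3D_0}{\omega_i}\le384L^22^j\le\frac{1536L^3}\eta.$$

For the lower bound, let $N=\nu(D)$ and $0<\operatorname{dist}(u^0)\le D$. By (7),

$$\tfrac12\operatorname{dist}(u^0)\le\|u^N-u^0\|\le\sqrt{12}\,LN\|e(u^0)\|.$$

Divide by $\operatorname{dist}(u^0)$ and take the infimum over $u^0$. □

The coefficients of $\eta^{-1}$ in Theorem 2 involve neither the dimension nor $H$. For estimates that are free of $\eta$ altogether, we need to know that a small residual stays small.

**Lemma 8.** *There is an absolute constant $C_0$ such that $\|e^k\|\le C_0L^{13}K\|e^0\|$ for all $k$.*

**Proof.** Fix $k$ and assume $a:=\|d^0\|>0$. Put $t=7L^2a$ and $r_0=(20000L^6)^3K^2$. For $1\le c\le2$, call an index $i\le k$ *$c$-good* if $u^i\in U_t$ and there is a point $v$ with

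$$\|d(v)\|^2\le ca^2,\qquad\|u^i-v\|^2\le24(k-i)a^2.$$

Such a point $v$ lies in $U_t$. The index $0$ is $1$-good, with $v=u^0$.

Let $i$ be $c$-good, with $r:=k-i\ge r_0$. Put $N=\lfloor r/3\rfloor\ge r/4$, and start a companion sequence at $y^0=u^i$ with steps $\rho_i,\rho_{i+1},\dots$. For $N\le j\le2N$, Lemma 5 gives

$$\|g^j\|^2\le\frac{E_j}{T_j}\le\Big(c+112\sqrt{24}\,L^4r^{-1/2}+588L^6(4K^2/r)^{1/3}\Big)a^2\le c'a^2,$$

where $c':=c+1500L^6(K^2/r)^{1/3}$.

Suppose that $c'\le2$. Lemma 2 then yields

$$\sum_{j<2N}\rho_{i+j}\|e^{i+j}\|^2\le48Na^2.$$

So some $j\in[N,2N)$ has $\rho_{i+j}\|e^{i+j}\|^2\le48a^2$, and hence $\|d^{i+j}\|^2\le48L^4a^2\le t^2$. For this $j$, Lemma 2 also gives

$$\|u^{i+j}-y^j\|^2\le6E_j\le24Na^2\le24(r-j)a^2.$$

Thus $i+j$ is $c'$-good, with $v=y^j$, and $k-(i+j)\le3r/4$.

Repeat this step, beginning at $i=0$, as long as $r\ge r_0$. The values of $r$ decrease geometrically, so at every stage the sum of the increments of $c$ is at most

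$$1500L^6(K^2/r_0)^{1/3}\sum_{p\ge0}(3/4)^{p/3}\le\frac{1500\cdot11}{20000}<1.$$

The condition $c'\le2$ therefore always holds. We arrive at an index $i$ with $k-i<r_0$ and $u^i\in U_t$. Now (6), started at $i$ with $v=u^i$, gives $\|e^k\|^2\le12L^2(r_0+1)t^2$. Since $t\le7L^3\|e^0\|$, the lemma follows. □

**Theorem 3.** *Let $\Omega=\{u\mid Au\ge b\}$, and put $C_1=8L^3N_2+1536L^5J$ and $C_2=C_0L^{13}KC_1$. For all $q,b$ such that (1) is solvable, and for all $u^0$,*

$$\sum_{k=0}^\infty\|e^k\|\le C_1\operatorname{dist}(u^0),\qquad\|e^k\|\le\frac{C_2\operatorname{dist}(u^0)}{k+1}\quad(k\ge0). \tag{11}$$

**Proof.** We keep the notation of the proof of Theorem 1. By (7) and the Cauchy–Schwarz inequality,

$$\sum_{k_j\le k<k_{j+1}}\|e^k\|\le4L^2\omega_j(k_{j+1}-k_j).$$

Every $k$ with $e^k\ne0$ occurs in one of these sums. Use (10), together with $N_1\le N_2$, $\sum_j\omega_j=2LD_0$ and $\operatorname{dist}(u^{k_j})\le D_0$. The total is at most

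$$4L^2(2LN_2+384L^3J)D_0=C_1D_0.$$

Lemma 8, started at each of the indices $0,\dots,k$, gives

$$(k+1)\|e^k\|\le C_0L^{13}K\sum_{i\le k}\|e^i\|\le C_2D_0.\qquad\square$$

## 4. Extensions and conclusions

By (4), the *squares* of the residuals have sum at most $L^2\operatorname{dist}(u^0)^2$ on every closed convex set. Theorem 3 has no such extension, not even to a ball in $\mathbb R^3$.

**Theorem 4.** *Let $n\ge3$, and let $\Omega\subset\mathbb R^n$ be a closed convex set with interior points that is not a polyhedron. Then there is a skew-symmetric $M$ for which neither estimate in (11) holds with a constant independent of $q$ and $u^0$.*

**Proof.** A supporting half-space is called tangent if its boundary is the only supporting hyperplane at some point of $\Omega$. The set $\Omega$ is the intersection of its tangent half-spaces [14, Theorem 18.8], so there are infinitely many of them. Choose a sequence of their outer unit normals with $w_j\to a$ and $w_j\ne\pm a$. Since $n\ge3$, there is a unit vector $c\perp a$ such that no $w_j$ lies in $\operatorname{span}(a,c)$. Let

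$$M=ac^{\mathrm T}-ca^{\mathrm T},$$

so that $L=\sqrt2$. Assume that one of the estimates in (11) holds with a constant $C$.

We first pass to a half-space. Fix $w=w_j$ and a corresponding point of tangency $p$. For $r>0$ and $q=-Mp-rw$, the point $p$ solves (1). The substitution $u\mapsto(u-p)/r$ turns (3) into the PC Algorithm for the data $((\Omega-p)/r,M,-w)$.

As $r\downarrow0$, the sets $(\Omega-p)/r$ increase, and their union is dense in $Z=\{u\mid w^{\mathrm T}u\le0\}$. Their projections therefore converge to $P_Z$, locally uniformly. The step $\rho_kd^k$ is a continuous function of $e^k$, also at $e^k=0$, so each iterate converges as $r\downarrow0$. Hence the assumed estimate holds for the data $(Z,M,-w)$, with $\|u^0\|$ in place of $\operatorname{dist}(u^0)$.

The origin solves this last problem. Take $\|u^0\|=\frac12$. By (4), the iterates stay in the ball $\|u\|\le\frac12$. On this ball $w^{\mathrm T}(u-Mu+w)>0$. With $\Pi=I-ww^{\mathrm T}$, the residual there is the linear map

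$$e(u)=(I-\Pi)u+\Pi Mu.$$

Since $M$ is skew-symmetric, this linear map satisfies

$$u^{\mathrm T}(I+M^{\mathrm T})e(u)=\|e(u)\|^2\quad\text{for all }u. \tag{12}$$

The vectors $\Pi a$ and $\Pi c$ span a plane $V$. The matrix $\Pi M\Pi$ vanishes on $V^\perp$ and acts on $V$ as $\alpha$ times a rotation through a right angle, where $0<\alpha\le\|\Pi a\|\le1$. Thus $\alpha\to0$ as $j\to\infty$.

Choose $u^0\in V$, so that $\|e^0\|=\alpha\|u^0\|$. The limit $u^\infty$ satisfies $e(u^\infty)=0$ and is therefore orthogonal to $V$. Applying (12) to $u^k-u^\infty$ shows that (4) is an equality for $u^*=u^\infty$. Hence

$$\|u^0\|^2\le\|u^0-u^\infty\|^2=\sum_k\rho_k\|e^k\|^2\le\sum_k\|e^k\|^2. \tag{13}$$

Suppose that the second estimate in (11) holds. Using (7) for the first $N$ terms of (13), we get $1\le48N\alpha^2+C^2/N$ for every $N$. This is false for a fixed $N>2C^2$ and small $\alpha$.

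Suppose instead that the first estimate holds. Then at most $C/\alpha$ indices satisfy $\|e^k\|>\|e^0\|$. For each $k$, start (7) at the last $i\le k$ with $\|e^i\|\le\|e^0\|$. This gives

$$\|e^k\|^2\le48(C/\alpha+1)\alpha^2\|u^0\|^2\le48(C+1)\alpha\|u^0\|^2.$$

Now (13) implies $1\le C\sqrt{48(C+1)\alpha}$, which is again false for small $\alpha$. □

The factor $H^2$ in $N_1$ is also necessary. Let $\Omega=\mathbb R^2$ and $q=0$, and let $M$ be $\alpha$ times a rotation through a right angle, with $0<\alpha\le1$. Then $\eta=\alpha$, one may take $H=\sqrt2/\alpha$, and

$$\|u^{k+1}\|^2=\|u^k\|^2/(1+\alpha^2).$$

So the classical order $\eta^{-2}\log(1/\varepsilon)$ is attained when the matrix varies. By Theorem 1, it cannot be attained by varying only $q$, $b$ and $u^0$.

As an application, consider a solvable monotone linear complementarity problem ($A=I$, $b=0$) with $M$ totally unimodular and $q$ integral. Here $\kappa=1$, so we may take $H=4n$. The solution set contains a nonempty face, and hence a vertex $u^*$, of $\{u\ge0\mid Mu+q\ge0\}$. By Cramer's rule, $u^*$ is integral and $\|u^*\|_\infty\le\|q\|_1$. In particular $\delta\ge1$. By (9) and Theorem 1, the PC Algorithm started at the origin reaches relative accuracy $\varepsilon$ in

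$$\operatorname{poly}(n)\,\big(1+\|q\|_\infty+\log(1/\varepsilon)\big)$$

iterations. In Hinder's bound [7] for a restarted method on totally unimodular linear programs, the size of the data multiplies the logarithm, although the polynomial in the dimension is much smaller than ours.

In conclusion, on a polyhedron the PC Algorithm passes from one dyadic level of the residual to the next within $N_1$ steps, except at no more than $J$ levels, each of which costs $O(\eta^{-1})$ steps. We have not optimized the constants, and $N_2$ is large. Theorem 1 improves on the earlier linear rates, including the product bound $O(\eta^{-1}\log(1/\varepsilon))$ of restarted methods, when $\eta^{-1}$ and $\log(1/\varepsilon)$ are large relative to these constants. We do not know whether the dependence on $m$ can be removed from Theorem 3.
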